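\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ms}{M_\star}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\dm}{d_{\min}}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Hn}[1]{\|#1\|_{\mathcal H}}
\newcommand{\HF}[1]{\|#1\|_{\mathcal H,\mathrm F}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Convergence Analysis of Vanilla Gradient Descent for Asymmetric Matrix Completion under Arbitrary Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vanilla gradient descent is known to complete an asymmetric low-rank matrix from the balanced factors of the spectral estimate, and the proof rests on the imbalance $X^\top X-Y^\top Y$ staying small. This paper asks what happens for the other factorizations of the same estimate. We prove that, at the sampling rate $p\gtrsim\kappa^2\mu r^3\log(d_1+d_2)/\min\{d_1,d_2\}$, the method converges linearly from all of them simultaneously, with step sizes up to any fixed fraction of the stability limit. The factorization and the step sizes may depend on the data, and the sampling rate does not depend on the imbalance. The proof constructs one random ellipsoid that controls all trajectories. We then show that it matters that the imbalance is chosen only once. If the current product may be refactorized between steps, the sampling threshold for $n\times n$ matrices rises to $n^{-1/2}$, up to a logarithmic factor. Below it, for a well-conditioned matrix of rank three, the iterates can be driven arbitrarily far from the target although the loss never increases.
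\end{abstract}

\section{Introduction}

Matrix completion is the task of reconstructing a rank-$r$ matrix $\Ms\in\R^{d_1\times d_2}$ from its entries on a set $\Omega$ \cite{CR}. Let $\PO$ set the entries outside $\Omega$ to zero, and let $p$ be the sampling probability. The factorized approach minimizes
\begin{equation}\label{eq:f}
f(X,Y)\triangleq\frac1{2p}\Fn{\PO(XY^\top-\Ms)}^2,\qquad X\in\R^{d_1\times r},\ Y\in\R^{d_2\times r}.
\end{equation}
A \emph{refactorization} $(X,Y)\mapsto(XQ,YQ^{-\top})$, with $Q\in\mathrm{GL}(r)$, preserves $f$ but changes the path of gradient descent. The customary response is to penalize the \emph{imbalance} $X^\top X-Y^\top Y$ \cite{CLL}. Zhang, Chen, Li, Pang and Gong \cite{ZCLPG} showed that the penalty can be dropped: vanilla gradient descent (VGD) on \eqref{eq:f} converges linearly from the balanced factors of the spectral estimate.

\subsection{Motivations}

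The argument of \cite{ZCLPG} combines two facts. Since $X^\top\nabla_Xf=(\nabla_Yf)^\top Y$, gradient flow \emph{conserves} the imbalance. Since the start is balanced, the imbalance is also \emph{small}, so VGD can be compared with leave-one-out sequences of the penalized problem. Yet the spectral method only estimates a product, and the error metric of \cite{ZCLPG} is invariant under every refactorization. This suggests the following question.
\begin{quote}
\emph{Does VGD need the imbalance to be small, or only to be left alone?}
\end{quote}

Unbalanced starts arise naturally. One may put all the singular values into one factor, and giving the two factors different learning rates amounts to a scalar $Q$. There is also reason to expect trouble. The directions of an unbalanced pair move at very different speeds. A perturbation bound that compares the sampling error in the fastest direction with the contraction in the slowest one charges their ratio to the sampling rate. Monotonicity of the loss does not help either, because sparse sampling creates unbounded valleys below the initial loss.

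\subsection{Contributions}
\begin{itemize}
\item[1)] \emph{The size of the imbalance does not enter the sampling rate.} On one event of high probability, VGD converges from every factorization of the spectral estimate (Theorem~\ref{thm:main}). The step size range and the rate are asymptotically sharp (Proposition~\ref{prop:sharp}). In the balanced case, this improves both the sampling rate and the step size of \cite{ZCLPG}.
\item[2)] \emph{The freedom to change the imbalance does.} If refactorizations are allowed between steps, the critical exponent of the sampling rate changes from $-1$ to $-1/2$ (Theorem~\ref{thm:refac}).
\item[3)] \emph{Incoherence can be certified without following a trajectory.} We use the leave-one-out technique once, to construct a norm in which the sampling error is small (Lemma~\ref{lem:norm}). The analysis of the iterates is then deterministic.
\end{itemize}

\subsection{Related Work}

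Ma et al.\ \cite{MWCC} introduced the leave-one-out analysis of gradient descent for positive semidefinite completion. Chen, Liu and Li \cite{CLL} treated rectangular matrices with the balancing penalty, at the rate $p\gtrsim\mu^2r^2\kappa^{14}\log n/n$ when both dimensions are of order $n$. Ma, Li and Chi \cite{MLC} removed the penalty in matrix sensing, and \cite{ZCLPG} removed it in completion. These asymmetric results need a nearly balanced start. Sampling rates linear in $r$ have recently been reached by other nonconvex methods, which update the matrix itself and use multiscale schemes \cite{CLY,Hariri}.

Unbalanced gradient descent has been studied under full observation \cite{WCZT,WK} and under restricted isometry \cite{XDD}, where incoherence plays no role. The conservation law appears in \cite{DHL}. Scaled gradient descent \cite{TMC} modifies the update to make it invariant under refactorization, and Castin et al.\ \cite{CNAP} rebalance the factors to speed up convergence. We know of no earlier completion guarantee for VGD that is uniform over factorizations or over data-dependent step sizes, and of no earlier lower bound for refactorized descent.

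Several ingredients have precedents. Our norm can be viewed as a nonlinear counterpart of the expansions in powers of the sampling noise in \cite{JN,Hariri}. The column-by-column estimate in Appendix~\ref{app:main} follows the idea of chaotic relaxation \cite{CM}. Theorem~\ref{thm:refac}(a) uses the neighborhood of radius $\sqrt p$ known from Riemannian methods \cite{WCCL,CLY}. Theorem~\ref{thm:refac}(b) uses the averaging form of alternating minimization \cite{GM}, the idea of steering many systems with one control \cite{LK}, and the planar maps of \cite{QRT}.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:conv} states the results and outlines the proofs, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Algorithms}\label{sec:alg}

The spectral estimate is the best rank-$r$ approximation $M_0=U_0\Sigma_0V_0^\top$ of $p^{-1}\PO(\Ms)$. Algorithm~\ref{alg} starts from any factorization of it. The choice in \cite{ZCLPG} is $(U_0\Sigma_0^{1/2},V_0\Sigma_0^{1/2})$.

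\begin{algorithm}[H]
\caption{VGD from an Arbitrary Factorization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} any $X_0\in\R^{d_1\times r}$ and $Y_0\in\R^{d_2\times r}$ with $X_0Y_0^\top=M_0$
\FOR{$k=0,1,2,\ldots$}
\STATE $G_k=p^{-1}\PO(X_kY_k^\top-\Ms)$
\STATE $X_{k+1}=X_k-s_kG_kY_k$, \quad $Y_{k+1}=Y_k-s_kG_k^\top X_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\|\cdot\|$ for the Euclidean and operator norms. The fastest and slowest speeds of a pair are
\[
L(X,Y)\triangleq\|X\|^2+\|Y\|^2,\qquad \lambda(X,Y)\triangleq\min\{\sigma_r(X)^2,\sigma_r(Y)^2\}.
\]
Their ratio is unbounded over the factorizations of $M_0$. We write $L_k$ and $\lambda_k$ for their values at the pair from which step $k$ is taken.

A \emph{refactorized run} is Algorithm~\ref{alg} with one addition. Before step $k$, the pair is replaced by $(X_kQ_k,Y_kQ_k^{-\top})$ for some $Q_k\in\mathrm{GL}(r)$, and the step size then obeys $0<s_k\le1/L_k$. The run is \emph{monotone} if $f$ never increases. A step taken from $(XQ,YQ^{-\top})$, followed by the inverse refactorization, is the map
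\begin{equation}\label{eq:precond}
(X,Y)\mapsto\big(X-s\,\nabla_Xf\,P,\ Y-s\,\nabla_Yf\,P^{-1}\big),\qquad P=(QQ^\top)^{-1}.
\end{equation}
Thus Algorithm~\ref{alg} uses one matrix $P$ throughout, while a refactorized run may change it.

\section{Convergence Guarantees}\label{sec:conv}

Let $\Ms=U_\star\Sigma_\star V_\star^\top$ be a compact singular value decomposition, with extreme singular values $\sigma_{\max},\sigma_{\min}$ and condition number $\kappa=\sigma_{\max}/\sigma_{\min}$. Put $d=d_1+d_2$ and $\dm=\min\{d_1,d_2\}$. We make the two usual assumptions.

\begin{assumption}[Bernoulli Sampling]
Each position belongs to $\Omega$ independently with probability $p$.
\end{assumption}
\begin{assumption}[Incoherence, \cite{CR}]
The rows of $U_\star$ and $V_\star$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$, respectively.
\end{assumption}

The symbols $C,C_0,C_1,\ldots$ denote sufficiently large absolute constants, and $C$ may change from line to line. Define
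\[
\gamma\triangleq C_0\sqrt{\frac{\mu r\log d}{p\,\dm}},\qquad \theta\triangleq\sqrt r\,\gamma,\qquad \varepsilon\triangleq\kappa\theta .
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and
\begin{equation}\label{eq:p}
p\ge\frac{C_1\kappa^2\mu r^3\log d}{\delta^2\,\dm}.
\end{equation}
With probability at least $1-d^{-10}$, the following statements hold for Algorithm~\ref{alg}, simultaneously for all factorizations $X_0Y_0^\top=M_0$, all step sizes $0\le s_k\le(2-\delta)/L_0$, and all $k\ge0$.
\begin{enumerate}[label=(\alph*)]
\item The error satisfies
\[
\Fn{X_kY_k^\top-\Ms}\le C\sqrt r\,\Fn{M_0-\Ms}\prod_{t<k}\max\Big\{1-\big(1-\tfrac\delta2\big)s_t\lambda_0,\ 1-\tfrac\delta2\Big\}.
\]
\item The pairs $(X_k,Y_k)$ converge, and for every $a\in\R^r$,
\[
\|(X_k-X_0)a\|\le C\varepsilon\|X_0a\|,\qquad\|(Y_k-Y_0)a\|\le C\varepsilon\|Y_0a\|.
\]
\item Every entry of $X_kY_k^\top-\Ms$ has absolute value at most $C\varepsilon\sigma_{\min}\mu r/\sqrt{d_1d_2}$.
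\end{enumerate}
\end{theorem}

By part (b), VGD does not succeed by rebalancing: every singular value of each factor stays within a factor $1\pm C\varepsilon$ of its initial value. The imbalance affects only the running time, and the next result shows that Theorem~\ref{thm:main} captures this effect correctly.

\begin{proposition}\label{prop:sharp}
On the same event, at every pair with $XY^\top=\Ms$, the largest and the smallest nonzero eigenvalues of $\nabla^2f$ are within a factor $1\pm72\theta$ of $L(X,Y)$ and $\lambda(X,Y)$, respectively.
\end{proposition}

Consequently, a constant step $s\ge(2+\delta)/L_0$ makes every solution in the region (b) linearly unstable. Moreover, the linearized iteration at such a solution has a mode with multiplier $1-(1\pm C\varepsilon)s\lambda_0$.

For the balanced start, Theorem~\ref{thm:main} compares with \cite{ZCLPG} as follows.
\begin{itemize}
\item[1)] The factor $\mu^3r^3\kappa^{16}\max\{d_1,d_2\}/\dm$ in the sampling rate becomes $\mu r^3\kappa^2$.
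\item[2)] For square matrices, the step size bound of order $(\sqrt{\mu rd}\,\kappa^4\sigma_{\max})^{-1}$ becomes $(1-\delta)/\sigma_{\max}$. This includes the step $0.5/\sigma_{\max}$ used in the experiments of \cite{ZCLPG}.
\item[3)] The guarantee holds for all iterations, rather than the first $d^4$.
\end{itemize}

Since every fixed factorization is harmless, one might expect switching between them to be harmless too. This is false.

\begin{theorem}\label{thm:refac}
\begin{enumerate}[label=(\alph*)]
\item If $p\ge C_2\kappa r\sqrt{\mu\log d/\dm}$, then with probability at least $1-d^{-10}$ every refactorized run is monotone and satisfies
\[
\Fn{X_kY_k^\top-\Ms}^2\le2\,\Fn{M_0-\Ms}^2\prod_{t<k}\big(1-s_t\lambda_t/2\big).
\]
\item For every $n$ there is a matrix $\Ms\in\R^{3n\times3n}$ with $r=3$, $\mu\le2$ and $\kappa\le2$ that has the following property. If
\[
\frac{C_3\log n}{n}\le p\le\frac1{11\sqrt n},
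\]
then with probability at least $1-n^{-10}$, for every $t>0$ there is a finite monotone refactorized run whose last product $X_kY_k^\top$ has an entry larger than $t$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}, with $\delta=1$, applies throughout the range in part (b). On the same data, then, all runs with a fixed $P$ stay entrywise close to $\Ms$, while the monotone runs with varying $P$ fill an unbounded set.

\subsection{Proof Roadmap}\label{sec:road}

\textbf{An invariant norm.} The factorization and the step sizes may be arbitrary functions of $\Omega$, so we cannot attach leave-one-out sequences to a trajectory. Instead, Lemma~\ref{lem:norm} constructs Hilbert norms $\Hn{\cdot}$ on $\R^{d_1}$ and $\R^{d_2}$ that depend only on $\Omega$ and $\Ms$. Their unit balls are ellipsoids of incoherent vectors, and the sampling error maps these ellipsoids into small multiples of themselves. For a matrix $A_1$ we write
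\[
\Hn{A_1}=\max_{\|a\|=1}\Hn{A_1a},\qquad\HF{A_1}^2=\sum_j\Hn{A_1e_j}^2 .
\]
These are operator and Hilbert--Schmidt norms, so they obey the usual inequalities. Norms of tuples are combined in $\ell_2$.

\textbf{Normalized coordinates.} Rescale so that $\sigma_{\min}=1$. For orthonormal bases $U,V$ of the column and row spaces of $\Ms$, put
\[
\Sigma=U^\top\Ms V,\qquad A=U^\top X_0,\qquad B=\Sigma^\top A^{-\top}.
\]
Lemma~\ref{lem:init} shows that $A$ is invertible. Replacing $(U,V)$ by $(UO_1,VO_2)$ replaces $(A,B)$ by $(O_1^\top A,O_2^\top B)$. We may therefore assume that
\[
AA^\top=D_\alpha=\diag(\alpha_i),\qquad BB^\top=D_\beta=\diag(\beta_j).
\]
The matrix $\Sigma$ need not be diagonal, but $\|\Sigma^{-1}\|=1$. Describe a pair $(X,Y)$ by $Z=(S,T)$, where
\begin{align*}
S&=(X-UA)B^\top, & \bar X&\triangleq XA^{-1}=U+S\Sigma^{-1},\\
T&=(Y-VB)A^\top, & \bar Y&\triangleq YB^{-1}=V+T\Sigma^{-\top}.
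\end{align*}
The residual is
\begin{equation}\label{eq:R}
R\triangleq XY^\top-\Ms=S\bar Y^\top+UT^\top=SV^\top+\bar XT^\top .
\end{equation}
With $G=p^{-1}\PO(R)$ and $g=(g_S,g_T)=(G\bar Y,G^\top\bar X)$, Algorithm~\ref{alg} becomes
\begin{equation}\label{eq:dyn}
\Delta_k\triangleq Z_{k+1}-Z_k=-s_k\big(g_S(Z_k)D_\beta,\ g_T(Z_k)D_\alpha\big).
\end{equation}
The imbalance now appears only as a separate step size for each column.

\textbf{Mathematical induction.} Let $\Pi_U^\perp=I-UU^\top$ and $\Pi_V^\perp=I-VV^\top$, and define
\begin{align*}
h(Z)&=(h^1,h^2,h^3)=\big(\Pi_U^\perp g_S,\ \Pi_V^\perp g_T,\ \bar X^\top G\bar Y\big),\\
\Lambda h&=\big(h^1D_\beta,\ h^2D_\alpha,\ D_\alpha h^3+h^3D_\beta\big).
\end{align*}
To first order, a step multiplies $h$ by $I-s\Lambda$. We split the entries of $h$ into $2r$ blocks $b$, each with a speed $\ell_b$.
\begin{itemize}
\item For each $j$, take column $j$ of $h^1$ and the entries $h^3_{ij}$ with $\alpha_i\le\beta_j$, and set $\ell_b=\beta_j$.
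\item For each $i$, take column $i$ of $h^2$ and the entries $h^3_{ij}$ with $\alpha_i>\beta_j$, and set $\ell_b=\alpha_i$.
\end{itemize}
On block $b$, the operator $\Lambda$ is diagonal with entries in $[\ell_b,2\ell_b]$. Write $h_t=h(Z_t)$, with blocks $h_{t,b}$, and put
\[
\mathcal V_t=\sum_b\|h_{t,b}\|,\qquad m_{t,b}=\min\big\{(1-\delta/8)s_t\ell_b,\ \delta/2\big\}.
\]
The potential $\mathcal V_t$ lets each block pay for the error caused by its own motion. This is why no ratio of speeds appears. For suitable absolute constants $K_1,K_2$, we propagate the following hypothesis.

\begin{hypothesis}[Induction Hypothesis at Step $k$]\label{hyp}
\begin{enumerate}[label=(\alph*)]
\item $\HF{Z_t}\le K_2\varepsilon$ for $t\le k$;
\item $\mathcal V_{t+1}\le\mathcal V_t-\sum_bm_{t,b}\|h_{t,b}\|$ for $t<k$;
\item $\Fn{Z_t}\le K_1\varepsilon$ for $t\le k$.
\end{enumerate}
\end{hypothesis}

\textbf{Steering by refactorization.} For Theorem~\ref{thm:refac}(b), we take $P$ in \eqref{eq:precond} almost of rank one and move its leading direction around a loop. This rotates the error of each row of $X$, at almost no cost in loss, by an angle that depends on the observations in that row. Suitable loops therefore act on one row alone. We use such moves to carry the initial loss around the observation graph and to climb into an unbounded valley.

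\section{Conclusion}\label{sec:concl}

VGD does not need balanced factors to complete a matrix. It converges from every factorization of the spectral estimate, at a sampling rate independent of the imbalance, as long as the factorization is not altered along the way. Unrestricted refactorization raises the threshold to about $n^{-1/2}$.

Two limitations remain. We do not know whether the power $r^3$ can be lowered in a statement that is uniform over all factorizations. Also, the runs in Theorem~\ref{thm:refac}(b) are finite, adversarial and built from very small steps, so they do not show that any particular rebalancing rule fails.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the notation of Section~\ref{sec:road}. In the lemmas and the inductive steps, $C$ and $O(\cdot)$ do not depend on $K_1,K_2$. We choose $K_1\ge1$ first, then $K_2\ge3K_1$, and finally $C_1$. Put
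\[
\rho=K_2\varepsilon\ge\theta,\qquad\mathcal R=\{Z:\HF Z\le\rho\}.
\]
By \eqref{eq:p}, $\sqrt r\rho/\delta\le K_2C_0/\sqrt{C_1}$. Hence we may take $\sqrt r\rho/\delta$ smaller than any absolute constant that we need.

Let $N_{ij}=p^{-1}\one_{\{(i,j)\in\Omega\}}-1$, so that $p^{-1}\PO(H)=H+N\circ H$, where $\circ$ is the entrywise product. Let $E=N\circ\Ms/\sigma_{\max}$. Lemmas~\ref{lem:norm}--\ref{lem:step} are proved in Appendix~\ref{app:lemmas}. Only the first involves probability.

\begin{lemma}\label{lem:norm}
Suppose that $p\ge\mu r\log d/\dm$. With probability at least $1-d^{-10}$, there are Hilbert norms $\Hn\cdot$ on $\R^{d_1}$ and $\R^{d_2}$ such that the following hold for all vectors and matrices of compatible sizes.
\begin{enumerate}[label=(\roman*)]
\item $\Hn{U_\star},\Hn{V_\star}\le1$. For $x\in\R^{d_m}$, $m=1,2$, we have $\|x\|\le2\Hn x$ and $\|x\|_\infty\le3\sqrt{\mu r/d_m}\,\Hn x$.
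\item $\|E\|\le\gamma$ and $\Hn{Ey}\le36\gamma\Hn y$.
\item $\Hn{(N\circ A_1A_2^\top)y}\le36\theta\min\{\HF{A_1}\Hn{A_2},\ \Hn{A_1}\HF{A_2}\}\,\Hn y$.
\item $\Fn{(N\circ A_1A_2^\top)A_3}\le36\theta\,\Fn{A_i}\prod_{j\ne i}\Hn{A_j}$ for each $i\in\{1,2,3\}$.
\end{enumerate}
The same bounds hold with $E^\top,N^\top$ in place of $E,N$.
\end{lemma}

We work on this event, and record three consequences. By (i),
\begin{equation}\label{eq:proj}
\Hn{Ua}\le\|a\|,\qquad\Hn{\Pi_U^\perp x}\le3\Hn x,
\end{equation}
and likewise for $V$. Since $p^{-1}\PO(\Ms)=\Ms+\kappa E$, part (ii) gives
\begin{equation}\label{eq:M0}
\|M_0-\Ms\|\le2\kappa\gamma,\qquad\Fn{M_0-\Ms}\le3\varepsilon .
\end{equation}
Finally, a matrix with $\Pi_U^\perp H\Pi_V^\perp=0$ can be written as $H=A_1V^\top+UA_2^\top$ with $U^\top A_1=0$. For such $H$, part (iv) gives
\begin{equation}\label{eq:rip}
\big|p^{-1}\Fn{\PO(H)}^2-\Fn H^2\big|=|\langle N\circ H,H\rangle|\le36\theta(\Fn{A_1}+\Fn{A_2})^2\le72\theta\Fn H^2 .
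\end{equation}

\begin{lemma}\label{lem:init}
For every factorization of $M_0$, the matrix $A$ is invertible, $\Fn{Z_0}\le3\Fn{M_0-\Ms}$, and $\HF{Z_0}\le C\varepsilon$. Moreover,
\begin{equation}\label{eq:speeds}
s_k\big(\max_i\alpha_i+\max_j\beta_j\big)\le2-\tfrac{3\delta}4,\qquad\min_b\ell_b\ge\big(1-\tfrac\delta8\big)\lambda_0 .
\end{equation}
\end{lemma}

Define the linear maps
\[
JZ=\big(\Pi_U^\perp S,\ \Pi_V^\perp T,\ U^\top S+T^\top V\big),\qquad
(J_0Z)_{ij}=\frac{\alpha_i(U^\top S)_{ij}-\beta_j(T^\top V)_{ij}}{\alpha_i+\beta_j}.
\]
If $t\in[0,1]$ and $w=tx-(1-t)y$, then $x=(1-t)(x+y)+w$ and $y=t(x+y)-w$. Applying this to each entry shows that, whatever the speeds are,
\begin{equation}\label{eq:JJ}
\Fn Z\le C\big(\Fn{JZ}+\Fn{J_0Z}\big).
\end{equation}

\begin{lemma}\label{lem:lin}
Let $Z,Z'\in\mathcal R$.
\begin{enumerate}[label=(\roman*)]
\item $\Fn{g(Z)}+\Fn{h(Z)}\le C\Fn Z$, and $\Fn{h(Z')-h(Z)-J(Z'-Z)}\le C\rho\Fn{Z'-Z}$.
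\item Each column of $\Pi_U^\perp(g_S-S)$ and of $\Pi_V^\perp(g_T-T)$ has $\mathcal H$-norm at most $C\rho^2$.
\item If $\Fn Z\le\rho/3$, then $\Fn{R(Z)}\le C\Fn{h(Z)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:step}
If $Z_t\in\mathcal R$, then
\[
\Fn{\Delta_t}\le4s_t\sum_b\ell_b\|h_{t,b}\|,\qquad\Fn{J\Delta_t+s_t\Lambda h_t}+\Fn{J_0\Delta_t}\le C\rho\Fn{\Delta_t}.
\]
\end{lemma}

By Lemma~\ref{lem:init} and \eqref{eq:M0}, Hypothesis~\ref{hyp} holds at step $0$. We now assume it at step $k$.

\subsection{Inductive Step for Hypothesis~\ref{hyp}(a)}

By \eqref{eq:dyn}, \eqref{eq:speeds} and Lemma~\ref{lem:lin}(i), $\Fn{Z_{k+1}}\le\Fn{Z_k}+2\Fn{g(Z_k)}\le CK_1\varepsilon$. By \eqref{eq:proj}, this also bounds $\HF{UU^\top S_{k+1}}$ and $\HF{VV^\top T_{k+1}}$.

Let $x_t$ be column $j$ of $\Pi_U^\perp S_t$, and let $u_t=s_t\beta_j\in[0,2-3\delta/4]$. For $t\le k$, Lemma~\ref{lem:lin}(ii) gives
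\[
x_{t+1}=(1-u_t)x_t-u_t\xi_t,\qquad\Hn{\xi_t}\le C\rho^2 .
\]
Since $|1-u_t|\le1-\delta u_t/4$, induction on $t$ yields
\[
\Hn{x_{k+1}}\le\max\{\Hn{x_0},\ 4C\rho^2/\delta\}.
\]
The columns of $\Pi_V^\perp T_t$ obey the same bound. Summing squares over the $2r$ columns gives
\[
\HF{Z_{k+1}}\le CK_1\varepsilon+C\sqrt r\rho^2/\delta\le\rho,
\]
provided $K_2/K_1$ is large and $\sqrt r\rho/\delta$ is small.

\subsection{Inductive Step for Hypothesis~\ref{hyp}(b)}

Now $Z_0,\ldots,Z_{k+1}\in\mathcal R$. By Lemmas~\ref{lem:lin}(i) and~\ref{lem:step}, for $t\le k$,
\begin{equation}\label{eq:h}
h_{t+1}=(I-s_t\Lambda)h_t+\zeta_t,\qquad\Fn{\zeta_t}\le C\rho\Fn{\Delta_t}.
\end{equation}
The block norms of $\zeta_k$ therefore sum to at most
\[
\sqrt{2r}\,\Fn{\zeta_k}\le\frac\delta8\sum_bs_k\ell_b\|h_{k,b}\|.
\]
By \eqref{eq:speeds}, the norm of $I-s_k\Lambda$ on block $b$ is at most $\max\{1-s_k\ell_b,\,1-3\delta/4\}$. As $s_k\ell_b\le2$, adding $\delta s_k\ell_b/8$ to this maximum gives at most $1-m_{k,b}$. This proves (b) for $t=k$.

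\subsection{Inductive Step for Hypothesis~\ref{hyp}(c)}

We have $m_{t,b}\ge\delta s_t\ell_b/4$. Summing (b) over $t\le k$ and using Lemma~\ref{lem:step}, we obtain
\begin{equation}\label{eq:length}
\sum_{t\le k}\Fn{\Delta_t}\le\frac{16}\delta\mathcal V_0\le\frac{C\sqrt r\,\varepsilon}\delta .
\end{equation}
In particular, $\rho\sum_{t\le k}\Fn{\Delta_t}\le\varepsilon$. Since $\|I-s_t\Lambda\|\le1$, \eqref{eq:h} gives $\Fn{h_{k+1}}\le C\varepsilon$. Lemma~\ref{lem:step} gives $\Fn{J_0Z_{k+1}}\le C\varepsilon$. Comparing $Z_{k+1}$ with $0$ in Lemma~\ref{lem:lin}(i) and using \eqref{eq:JJ}, we get
\[
\Fn{Z_{k+1}}\le C\varepsilon+C\rho\Fn{Z_{k+1}}.
\]
Thus (c) holds with an absolute constant $K_1$, and the induction is complete.

\subsection{Completion of the Proof}

Lemma~\ref{lem:lin}(iii) and Hypothesis~\ref{hyp} give
\[
\Fn{R(Z_k)}\le C\mathcal V_k\le C\mathcal V_0\prod_{t<k}\big(1-\min_bm_{t,b}\big).
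\]
Also, $\mathcal V_0\le\sqrt{2r}\Fn{h_0}\le C\sqrt r\Fn{M_0-\Ms}$. With \eqref{eq:speeds}, this proves part (a).

The iterates converge by \eqref{eq:length}. Furthermore, $(X_k-X_0)a=(S_k-S_0)\Sigma^{-1}Aa$ and $\|X_0a\|=\|\bar X_0Aa\|\ge\|Aa\|/2$. The same holds for $Y$, which proves part (b). Part (c) follows from \eqref{eq:R}, Hypothesis~\ref{hyp}(a) and the $\ell_\infty$ bound in Lemma~\ref{lem:norm}(i). \qed

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\mathcal D(\dot X,\dot Y)=\dot XY^\top+X\dot Y^\top$. At a solution, the Hessian is $p^{-1}\mathcal D^*\PO\mathcal D$. By \eqref{eq:rip}, it lies between $(1-72\theta)\mathcal D^*\mathcal D$ and $(1+72\theta)\mathcal D^*\mathcal D$. The eigenvalues of
\begin{equation}\label{eq:DD}
\mathcal D\mathcal D^*:H\mapsto XX^\top H+HYY^\top
\end{equation}
are the sums of an eigenvalue of $XX^\top$ and one of $YY^\top$. Since \eqref{eq:p} forces $r<\dm$, the extreme nonzero sums are $L(X,Y)$ and $\lambda(X,Y)$.
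\end{proof}

\section{Proof of Theorem~\ref{thm:refac}}

\subsection{Proof of Part (a)}

Rescale so that $\sigma_{\min}=1$, and put $\eta=\varepsilon/\sqrt p\le C_0/C_2$. For large $C_2$, Lemma~\ref{lem:norm} applies, so \eqref{eq:M0} and \eqref{eq:rip} hold, with $\theta\le\eta$. Write $a\approx b$ if $a=(1+O(\eta))b$.

Consider $W=XY^\top$ with $R=W-\Ms$ and $e=\Fn R\le20\varepsilon$. Then $\sigma_r(W)\ge1/2$. Let $\Pi,\Pi'$ be the projections onto the column and row spaces of $W$, and let $\mathbb T=\{H:(I-\Pi)H(I-\Pi')=0\}$.

Since $\Pi_U^\perp\Pi=\Pi_U^\perp RW^\dagger$, we have $\|\Pi_U^\perp\Pi\|\le2e$, and similarly $\|\Pi'\Pi_V^\perp\|\le2e$. Every $H\in\mathbb T$ thus satisfies $\Fn{\Pi_U^\perp H\Pi_V^\perp}\le4e\Fn H=O(\eta\sqrt p)\Fn H$. By \eqref{eq:rip},
\begin{equation}\label{eq:ripW}
p^{-1/2}\Fn{\PO(H)}\approx\Fn H\qquad(H\in\mathbb T).
\end{equation}
The component of $R$ orthogonal to $\mathbb T$ is $-(I-\Pi)R\Ms^\dagger R(I-\Pi')$. Its norm is at most $e^2=O(\eta\sqrt p)e$. With $G=p^{-1}\PO(R)$, it follows that
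\[
2f\approx e^2,\qquad\Fn{\mathcal P_{\mathbb T}G}\approx e,\qquad\Fn G=O(\eta).
\]
In the middle relation, the lower bound comes from testing against $\mathcal P_{\mathbb T}R$, and the upper bound from \eqref{eq:ripW} and the Cauchy--Schwarz inequality.

Put $q^2=\Fn{GY}^2+\Fn{G^\top X}^2$. The spectrum of \eqref{eq:DD} shows that $\lambda\Fn{\mathcal P_{\mathbb T}G}^2\le q^2\le L\Fn{\mathcal P_{\mathbb T}G}^2$. A step changes $W$ by $-sH+s^2GYX^\top G$, where $H=\mathcal D\mathcal D^*G\in\mathbb T$. Here $\langle G,H\rangle=q^2$ and $\Fn H\le\sqrt Lq$. Since $s\le1/L\le1$, the second term has norm at most $s^2q^2=O(\eta\sqrt p)s\sqrt Lq$. The loss is quadratic in $W$, so its new value satisfies
\[
f^+\le f-(1-O(\eta))sq^2+\tfrac12(1+O(\eta))s^2Lq^2\le f-\tfrac13sq^2\le(1-s\lambda/2)f .
\]
Also, $W$ moves by at most $2e$.

Now let $e_k=\Fn{X_kY_k^\top-\Ms}$. If $e_k\le2e_0\le6\varepsilon$, then $e_{k+1}\le18\varepsilon$, so $2f\approx e^2$ holds at step $k+1$ too. The decrease of $f$ then gives the claimed bound at step $k+1$, and in particular $e_{k+1}\le2e_0$. \qed

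\subsection{Proof of Part (b)}

Apart from $N$, the notation of this subsection is independent of that of Appendix~\ref{app:main}. Let
\[
\Ms=\diag\big(\one\one^\top,\ aa^\top,\ \one\one^\top\big),\qquad a_j=2^{(j-1)/(2n)}\quad(1\le j\le n).
\]
Then $\mu,\kappa\le2$. The numbers $a_j^2$ are linearly independent over $\mathbb Q$, because $t^n-2$ is irreducible. View each of the nine $n\times n$ blocks of $\Omega$ as a bipartite graph. Write $i\sim j$ for adjacency in the first diagonal block, and $n_i$ for its row degrees. With probability at least $1-n^{-10}$, the following events hold.
\begin{enumerate}[label=(E\arabic*)]
\item In every block, all degrees lie in $[pn/2,2pn]$, and no two rows or columns have the same neighborhood.
\item Every diagonal block of $N$ has norm at most $C\sqrt{n/p}$.
\item $\sum_i(n_i-pn)^2\ge pn^2/2$.
\end{enumerate}
Indeed, (E1) follows from Chernoff's bound and the fact that two given neighborhoods coincide with probability at most $e^{-pn}$. Lemma~\ref{lem:LR} gives (E2). The variables $(n_i-pn)^2/(pn)$ are independent and nonnegative, with mean at least $3/4$ and second moment at most $4$. Chernoff's method with $e^{-t}\le1-t+t^2/2$ shows that (E3) fails with probability at most $e^{-n/128}$.

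By (E2), each diagonal block of $p^{-1}\PO(\Ms)$ has one singular value above $3n/4$ and all others below $n/4$. Its graph is connected, since by (E1) every component contributes a singular value of at least $n/2$. Hence $M_0$ is block diagonal with three blocks of rank one, and these are positive by the Perron--Frobenius theorem. A run begins with a refactorization, so we may start from
\[
X=\diag(x,x',x''),\qquad Y=\diag(y,y',y''),
\]
where the six vectors are positive. Let $z_0$ be the initial value of $z=(x,y)$, and put
\[
F(z)=\sum_{i\sim j}(x_iy_j-1)^2,\qquad F_0=F(z_0).
\]

\begin{lemma}\label{lem:F0}
$F_0\ge n/25$.
\end{lemma}
\begin{proof}
Let $\widehat M=\one\one^\top+N_1$ be the first block of $p^{-1}\PO(\Ms)$, and let $v$ be its positive leading right singular vector. Put $b=\widehat Mv$, so that initially $xy^\top=bv^\top$. Then $\sum_{j\sim i}x_iy_j=pb_i^2$, and the Cauchy--Schwarz inequality gives
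\[
F_0\ge\sum_i\frac{(pb_i^2-n_i)^2}{n_i}\ge\sum_i\big(\sqrt p\,b_i-\sqrt{n_i}\big)^2 .
\]
Let $u=\one/\sqrt n$. Projecting the singular vector equation onto $u^\perp$ shows that $\|v-u\|\le C\|N_1\|/n$. Therefore
\[
b-\widehat Mu=-\tfrac n2\|v-u\|^2u+N_1(v-u)
\]
has norm at most $C/p$. Moreover, $\sqrt p(\widehat Mu)_i=n_i/\sqrt{pn}$, and (E1) gives
\[
\Big|\frac{n_i}{\sqrt{pn}}-\sqrt{n_i}\Big|\ge\frac{|n_i-pn|}{3\sqrt{pn}}.
\]
By (E3), $\sqrt{F_0}\ge\frac13\sqrt{n/2}-C/\sqrt p\ge\sqrt n/5$.
\end{proof}

Let $\mathcal C$ be the closure of the set of pairs reachable by finitely many steps \eqref{eq:precond} that respect the step size bound and do not increase $f$. It suffices to find pairs in $\mathcal C$ whose products have arbitrarily large entries.

\begin{lemma}\label{lem:flow}
For every $w\in\R^3$, the set $\mathcal C$ is forward invariant under the flow $\dot X=-\nabla_Xf\,ww^\top$, $\dot Y=0$. The same holds with $X$ and $Y$ exchanged.
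\end{lemma}
\begin{proof}
Fix $P\succ0$. On a compact set, all sufficiently small steps \eqref{eq:precond} are allowed, by the descent lemma. Euler's method converges, so $\mathcal C$ is forward invariant under $\dot X=-\nabla_Xf\,P$, $\dot Y=-\nabla_Yf\,P^{-1}$. Replacing $P$ by $P/\sqrt\eta$ and rescaling time multiplies the second equation by $\eta$. Let $\eta\to0$, and then let $P\to ww^\top$. The limiting equations are affine in $X$ and have global solutions. The claim follows from continuous dependence on parameters, since $\mathcal C$ is closed.
\end{proof}

The next fact is essentially due to Gamarnik and Misra \cite{GM}.

\begin{lemma}\label{lem:als}
For a target $bb^\top$ with $b>0$, observed on a connected graph, alternating least squares from positive vectors stays positive and converges to $(\xi b,b/\xi)$ for some $\xi>0$.
\end{lemma}
\begin{proof}
Attach the value $x_i/b_i$ to row $i$ and the value $b_j/y_j$ to column $j$. An update replaces the value of a row by an average of the values of its neighbors, with weights $y_j^2$. For a column the weights are $b_ix_i$. All values thus remain in a fixed compact subinterval of $(0,\infty)$, and the normalized weights are bounded below. By connectivity, every $n$ sweeps shrink the range of the values by a fixed factor.
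\end{proof}

At a block diagonal pair, the flows of Lemma~\ref{lem:flow} with $w=e_2$ change only $x'$ or only $y'$. Their limits are the least squares updates. The same holds for $w=e_3$ and the third block. By Lemma~\ref{lem:als}, $\mathcal C$ contains a block diagonal pair whose first block is $z_0$ and whose other two blocks are exact. Fix these two blocks, and let $\mathcal C_1$ be the set of first blocks $z\in\R^{2n}$ for which the pair lies in $\mathcal C$. This set is closed and contains $z_0$.

\begin{lemma}\label{lem:one}
Let $z\in\mathcal C_1$. Suppose that $z'$ differs from $z$ in one coordinate, that $F$ is strictly convex along that coordinate line, and that $F(z')\le F(z)$. Then $z'\in\mathcal C_1$.
\end{lemma}
\begin{proof}
By symmetry, assume that the coordinate belongs to $x$, and freeze $Y$. The loss is then a sum of convex quadratics, one for each row of $X$. Row $i$ has the diagonal Hessian
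\[
H_i=p^{-1}\sum_{j:(i,j)\in\Omega}Y_j^\top Y_j=\diag(H_{i1},H_{i2},H_{i3}),
\]
where $Y_j$ is row $j$ of $Y$. The rows of the two exact blocks have zero gradient and do not move under the flows of Lemma~\ref{lem:flow}. The same is true of any row of the first block with $H_{i1}=0$.

Each remaining row has $H_i\succ0$ and a minimizer $(x_i^\circ,0,0)$. Let $q_i\in\R^3$ be $H_i^{1/2}$ times the difference between the row and its minimizer. Initially $q_i\in\R e_1$. The flow of Lemma~\ref{lem:flow} reads $\dot q_i=-H_i^{1/2}ww^\top H_i^{1/2}q_i$. In infinite time, it projects each $q_i$ orthogonally onto $\nu_i(w)^\perp$, where $\nu_i(w)=H_i^{1/2}w/\|H_i^{1/2}w\|$.

Let $w=(\xi,\zeta,1)$ traverse a piecewise smooth loop based at $e_3$, and apply these projections along finer and finer partitions. For $q\perp\nu_i$, one projection after a time increment $\tau$ changes $q$ by $-\tau\langle q,\dot\nu_i\rangle\nu_i+O(\tau^2)$. The limit is therefore parallel transport along the loop $\nu_i(w)$ on the unit sphere. By the Gauss--Bonnet theorem, it rotates $q_i\in e_3^\perp$ by the enclosed signed area $\varphi_i$. This area is the integral of the winding number of the planar loop against the density
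\[
\omega_i(\xi,\zeta)=\frac{\sqrt{\alpha_i\beta_i}}{(1+\alpha_i\xi^2+\beta_i\zeta^2)^{3/2}},\qquad\alpha_i=\frac{H_{i1}}{H_{i3}},\quad\beta_i=\frac{H_{i2}}{H_{i3}} .
\]

Loops can be concatenated, reversed and shrunk. Hence the vectors $(\varphi_i)_i$ form a connected additive group, and its closure is a linear subspace. Suppose that $(c_i)_i$ is orthogonal to this subspace. Loops enclosing small discs show that $\sum_ic_i\omega_i\equiv0$. Setting $\xi=0$ and expanding in $\zeta^2$ gives
\begin{equation}\label{eq:vdm}
\sum_ic_i\sqrt{\alpha_i\beta_i}\,\beta_i^m=0\qquad(m=0,1,2,\ldots).
\end{equation}
Up to a common factor, $\beta_i=|I_i''|^{-1}\sum_{j\in I_i'}a_j^2$, where $I_i'$ and $I_i''$ are the observed columns of row $i$ in the second and third column blocks. By (E1) and rational independence, the $\beta_i$ are distinct. So \eqref{eq:vdm} is a Vandermonde system, and all $c_i$ vanish.

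Since $\mathcal C$ is closed, every choice of angles can thus be realized in $\mathcal C$. Rotate one $q_i$ by $\varphi$ and the others by $0$, and then project with $w=e_2$. This multiplies $x_i-x_i^\circ$ by $\cos\varphi$ and changes nothing else. These are exactly the changes of $x_i$ that do not increase $F$.
\end{proof}

The next lemma lets two adjacent coordinates trade loss.

\begin{lemma}\label{lem:two}
Let $\phi(x,y)=(xy-1)^2+Ax^2-2A'x+By^2-2B'y$ on $\R^2$, with $A,B>0$. Let $\mathcal K$ be a closed set that is stable under all changes of one coordinate that do not increase $\phi$. Let $O$ be a component of $\{\phi<c\}$. Suppose that a point $z\in\mathcal K$ with $\phi(z)=c$ is an endpoint of an axis-parallel segment whose other points lie in $O$. Then $\overline O\subset\mathcal K$.
\end{lemma}
\begin{proof}
The reflections
\[
x\mapsto\frac{2(y+A')}{y^2+A}-x,\qquad y\mapsto\frac{2(x+B')}{x^2+B}-y
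\]
preserve $\phi$ and $\mathcal K$, and have Jacobian determinant $-1$. Let $\tau$ be the first followed by the second. It preserves $\phi$ and oriented area, so it commutes with the Hamiltonian flow of $\phi$. Induction on $m$ shows that, as $t\to\infty$,
\[
\tau^m(t,t)=(-1)^m\big(t-2m/t,\ t+2m/t\big)+O_m(t^{-2}).
\]
Thus the rational map $\tau^m$ is not the identity for any $m\ge1$, and its fixed points lie in the zero set of a nonzero polynomial $P_m$.

Fix $z'\in O$ and join it to the segment by a path in $O$. Choose $c_1<c$ larger than the maximum of $\phi$ on this path. For a regular value $c'\in(c_1,c)$, consider the component of $\{\phi\le c'\}$ that contains $z'$. It is compact, and its horizontal and vertical sections are intervals, so it is a disc bounded by one smooth closed curve $\Gamma_{c'}$. This curve meets the segment, and hence meets $\mathcal K$. The reflections exchange the endpoints of sections, so $\tau$ preserves $\Gamma_{c'}$. It acts there as a rotation in the time parameter of the Hamiltonian flow.

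If the rotation is rational, then some $P_m$ vanishes on $\Gamma_{c'}$. The curves $\Gamma_{c'}$ are disjoint and surround a common neighborhood of $z'$. Take a point of this neighborhood where $P_m\ne0$. A line through it meets all the curves but contains only finitely many zeros of $P_m$. So the rotation is rational for at most countably many $c'$.

For any other regular value, every orbit is dense in $\Gamma_{c'}$, and so $\Gamma_{c'}\subset\mathcal K$. The point $z'$ lies on a horizontal chord of this curve, which gives $z'\in\mathcal K$.
\end{proof}

We can now finish the proof. Let
\[
\mathcal O=\{z\in(0,\infty)^{2n}:F(z)<F_0\}.
\]
For $z\in\mathcal O$ and a vertex $v$ of the first block, let $z^{[v]}$ be obtained by increasing coordinate $v$ until $F=F_0$. Call $z$ \emph{charged} if $z^{[v]}\in\mathcal C_1$ for some $v$. Charged points belong to $\mathcal C_1$ by Lemma~\ref{lem:one}.

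Let $v'$ be adjacent to $v$. On the plane through $z$ spanned by these two coordinates, $F$ has the form in Lemma~\ref{lem:two} up to an additive constant. Here $A,B>0$, because all degrees are at least two and the other coordinates are positive. By Lemmas~\ref{lem:one} and~\ref{lem:two}, $z^{[v]}\in\mathcal C_1$ implies $z^{[v']}\in\mathcal C_1$. The graph is connected, so a charged point has $z^{[v]}\in\mathcal C_1$ for \emph{every} $v$.

Two points of $\mathcal O$ that differ only in coordinate $v$ have the same $z^{[v]}$. Hence one is charged if and only if the other is. As $\mathcal O$ is open, being charged is constant on each of its components.

Run alternating least squares from $z_0$, one coordinate at a time. By Lemmas~\ref{lem:F0} and~\ref{lem:als}, some update is nontrivial. The first such update, say at $v$, gives a point $z\in\mathcal O$. Lemma~\ref{lem:one}, applied at $z_0$, shows that $z^{[v]}\in\mathcal C_1$. Thus $z$ is charged, and so are the later iterates and their limit $(\xi\one,\one/\xi)$. Varying $\xi$ shows that $(\one,\one)$ is charged.

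For $t\ge1$, set $x_1=t$, set $y_j=1/t$ for all $j\sim1$, and leave the other coordinates equal to $1$. Along this path,
\[
F\le(2pn)^2\le\frac{4n}{121}<\frac n{25}\le F_0 .
\]
The whole path is therefore charged, and it lies in $\mathcal C_1$. Since $2pn<n$, some column $j$ of the first block is not adjacent to row $1$, and there $x_1y_j=t$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{Tropp}}]\label{lem:bern}
Let $\Xi_j$ be independent centered $m_1\times m_2$ random matrices with $\|\Xi_j\|\le b$. Let $v$ bound the norms of $\sum_j\mathbb E\,\Xi_j\Xi_j^\top$ and $\sum_j\mathbb E\,\Xi_j^\top\Xi_j$. Then, for $t\ge0$,
\[
\mathbb P\Big\{\Big\|\sum_j\Xi_j\Big\|\ge t\Big\}\le(m_1+m_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
\end{lemma}
In particular, if $m_1+m_2\le2d$, then the norm is at most $C(\sqrt{v\log d}+b\log d)$ with probability at least $1-d^{-13}$.

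\begin{lemma}[{\cite[Theorem 5.2]{LR}}]\label{lem:LR}
Let $\mathcal A$ be the adjacency matrix of a random graph on $m$ vertices with independent edges, each of probability at most $p$, where $pm\ge\log m$. For each $c>0$ there is a constant $C(c)$ such that $\|\mathcal A-\mathbb E\mathcal A\|\le C(c)\sqrt{pm}$ with probability at least $1-m^{-c}$.
\end{lemma}

\section{Proofs of Lemmas in Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:norm}}

Index the rows and columns of $\Ms$ together by $[d]$. In this proof, a subscript $i$, $j$ or $l$ on an array denotes a row. Put
\[
\bar N=\begin{bmatrix}0&N\\N^\top&0\end{bmatrix},\qquad\bar E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\qquad W=\big[\diag(U_\star,V_\star),\ d^{-1/2}I_d\big].
\]
Let $w_i=\|W_i\|>0$, $D=\diag(w_i)$ and $\nu=\mu r/\dm$. Then
\[
\|W\|\le\tfrac32,\quad w_i^2\le2\nu,\quad\sum_iw_i^2\le3r,\quad|\bar E_{ij}|\le\frac{w_iw_j}p,\quad\sum_j\mathbb E\bar E_{ij}^2\le\frac{w_i^2}p .
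\]
Also, $|\bar N_{ij}|$ and $\mathbb E\bar N_{ij}^2$ are at most $1/p$. Apply Lemma~\ref{lem:bern} to the off-diagonal blocks, with $b=2\nu/p$ and with $v=2\nu/p$ and $v=6\nu r/p$, respectively. Since $\nu\log d/p\le1$, this gives
\begin{equation}\label{eq:ev1}
\|\bar E\|\le\gamma,\qquad\|D\bar ND\|\le\theta .
\end{equation}

\emph{A fixed point.} Let $\mathcal B$ be the set of arrays $\Phi$ with $d$ rows $\Phi_i\in\ell_2$ such that $\|\Phi_i\|\le2w_i$. It is complete in the Frobenius norm. For $\Phi\in\mathcal B$, put
\[
\Psi_i(\Phi)=\frac1{36\gamma}\sum_j\bar E_{ij}\Phi_j,\qquad
\Gamma_i(\Phi)=\frac1{36\theta}\sum_j(D\bar ND)_{ij}\frac{\Phi_j\otimes\Phi_j}{w_j}.
\]
Under \eqref{eq:ev1}, the maps $\Psi$ and $\Gamma$ are Lipschitz on $\mathcal B$, with constants $1/36$ and $4/36$. Let $\pi_i$ be the projection onto the ball of radius $w_i/4$. Identify $\R^{2r+d}\oplus\ell_2\oplus\ell_2^{\otimes3}$ with $\ell_2$ by a fixed linear isometry, and define
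\[
\mathcal G(\Phi)_i=W_i\oplus\pi_i(\Psi_i(\Phi))\oplus\Big(\frac{\Phi_i}{w_i}\otimes\pi_i(\Gamma_i(\Phi))\Big).
\]
The map $\mathcal G$ sends $\mathcal B$ into itself. Its Lipschitz constant is at most $\frac1{36}+\frac14+\frac8{36}=\frac12$. Let $\Phi$ be its fixed point.

\emph{The projections are inactive.} For $l\in[d]$, define $\Psi^{(l)},\Gamma^{(l)},\mathcal G^{(l)}$ by setting row and column $l$ of $\bar N$ and $\bar E$ to zero. If the modified matrices satisfy \eqref{eq:ev1}, let $\Phi^{(l)}$ be the fixed point of $\mathcal G^{(l)}$. Otherwise let $\Phi^{(l)}=0$. The first case occurs whenever the original matrices satisfy \eqref{eq:ev1}.

The array $\Phi^{(l)}$ is independent of row $l$ of $\bar N$. Condition on it, and apply Lemma~\ref{lem:bern} to the sums
\[
\sum_j\bar E_{lj}\Phi_j^{(l)}\qquad\text{and}\qquad\sum_j\bar N_{lj}\Phi_j^{(l)}\otimes\Phi_j^{(l)} .
\]
Each lies in a fixed space of dimension at most $d$. We may take $(b,v)=(4\nu w_l/p,\,8\nu w_l^2/p)$ for the first and $(b,v)=(8\nu/p,\,96\nu r/p)$ for the second. Their norms are thus at most $\gamma w_l$ and $\theta$, which means that
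\begin{equation}\label{eq:ev2}
\|\Psi_l(\Phi^{(l)})\|\le w_l/36,\qquad\|\Gamma_l(\Phi^{(l)})\|\le w_l/36 .
\end{equation}
The $2d+2$ bounds in \eqref{eq:ev1} and \eqref{eq:ev2} hold together with probability at least $1-d^{-10}$.

Evaluate $\Psi-\Psi^{(l)}$ and $\Gamma-\Gamma^{(l)}$ at $\Phi^{(l)}$. Row $l$ is bounded by \eqref{eq:ev2}. The other rows contain only the term $j=l$, so by \eqref{eq:ev1} their Frobenius norms are at most $2w_l/36$ and $4w_l/36$, respectively. Hence
\[
\Fn{\Phi-\Phi^{(l)}}\le2\Fn{\mathcal G(\Phi^{(l)})-\mathcal G^{(l)}(\Phi^{(l)})}\le2\cdot\frac{3+2\cdot5}{36}\,w_l\le w_l .
\]
The Lipschitz bounds and \eqref{eq:ev2} now give $\|\Psi_l(\Phi)\|\le2w_l/36$ and $\|\Gamma_l(\Phi)\|\le5w_l/36$. Both are below $w_l/4$. Therefore, for all $i$,
\begin{equation}\label{eq:fix}
\Phi_i=W_i\oplus\frac1{36\gamma}\sum_j\bar E_{ij}\Phi_j\oplus\frac1{36\theta}\sum_j\bar N_{ij}\,\Phi_i\otimes\Phi_j\otimes\Phi_j,
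\end{equation}
\begin{equation}\label{eq:gram}
\Big\|\sum_j\bar N_{ij}\,\Phi_j\otimes\Phi_j\Big\|\le5\theta .
\end{equation}
By Schur's inequality for entrywise products of Gram matrices, an array with rows $\Theta_i\otimes\Theta_i'$ has operator norm at most $\max_i\|\Theta_i\|\cdot\|\Theta'\|$. Using this twice for the third component gives $\|\Phi\|\le\frac32+\frac1{36}\|\Phi\|+\frac4{36}\|\Phi\|$. Thus $\|\Phi\|\le2$.

\emph{The norms.} For $x\in\R^{d_1}$, let $\hat x\in\ell_2$ be the vector of least norm with $x_i=\langle\Phi_i,\hat x\rangle$ for all row indices $i$. It exists because $W$ contains a multiple of the identity, and it depends linearly on $x$. Set $\Hn x=\|\hat x\|$. Define the norm on $\R^{d_2}$ in the same way, using the column indices.

Part (i) follows from the first component of \eqref{eq:fix}, from $\|\Phi\|\le2$, and from $\|\Phi_i\|\le2w_i\le3\sqrt{\mu r/d_m}$. For (ii), the vector $0\oplus36\gamma\hat y\oplus0$ represents $Ey$. For (iii), the vector $(N\circ A_1A_2^\top)y$ is represented by
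\[
0\oplus0\oplus36\theta\sum_m\widehat{A_1e_m}\otimes\widehat{A_2e_m}\otimes\hat y .
\]
Its norm is $36\theta\Fn{\hat A_1\hat A_2^\top}\|\hat y\|$, where hats act column by column. This proves (iii).

For (iv), row $i$ of $(N\circ A_1A_2^\top)A_3$ is row $i$ of $A_1$ times $\sum_jN_{ij}(A_2)_j^\top(A_3)_j$. By \eqref{eq:gram}, the latter matrix has norm at most $5\theta\Hn{A_2}\Hn{A_3}$. This proves the case with $\Fn{A_1}$. For the other two cases we use a weighted form of an estimate in \cite{CL}. For every test matrix $A_4$,
\begin{align*}
\langle(N\circ A_1A_2^\top)A_3,A_4\rangle&=\sum_{i,j}N_{ij}\big\langle(A_1)_i\otimes(A_4)_i,\ (A_2)_j\otimes(A_3)_j\big\rangle\\
&\le\theta\Big(\sum_i\frac{\|(A_1)_i\|^2\|(A_4)_i\|^2}{w_i^2}\Big)^{1/2}\Big(\sum_j\frac{\|(A_2)_j\|^2\|(A_3)_j\|^2}{w_j^2}\Big)^{1/2}.
\end{align*}
It remains to apply $\|(A_m)_i\|\le2w_i\Hn{A_m}$ to $A_1$ and to one of $A_2,A_3$. The construction is symmetric in rows and columns, so the transposed statements hold as well. \qed

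\subsection{Proof of Lemma~\ref{lem:init}}

By \eqref{eq:M0}, $\|\Sigma_0^{-1}\|\le2$. The singular vector equation gives $\Pi_U^\perp U_0=\kappa\Pi_U^\perp EV_0\Sigma_0^{-1}$. By \eqref{eq:proj} and Lemma~\ref{lem:norm}(ii),
\[
\Hn{U_0}\le1+C\kappa\gamma\Hn{V_0},
\]
and symmetrically for $V_0$. Both norms are therefore at most $2$. Since $\Pi_U^\perp(M_0-\Ms)=\kappa\Pi_U^\perp EV_0V_0^\top$, we obtain, again by symmetry,
\begin{equation}\label{eq:M0H}
\Hn{M_0-\Ms}+\Hn{(M_0-\Ms)^\top}\le C\kappa\gamma .
\end{equation}
The matrix $A\,Y_0^\top V=U^\top M_0V$ is within $2\kappa\gamma$ of $\Sigma$, so $A$ is invertible. The definitions give $U^\top S_0=0$ and $T_0=(M_0-\Ms)^\top U$. Then $\|\bar Y_0^\top V-I\|\le\|T_0\|\le1/2$, and \eqref{eq:R} gives
\[
S_0=\Pi_U^\perp(M_0-\Ms)V\,(\bar Y_0^\top V)^{-1}.
\]
These formulas and \eqref{eq:M0H} prove both bounds on $Z_0$.

Finally, $X_0=\bar X_0A$ and $Y_0=\bar Y_0B$, and the singular values of $\bar X_0$ and $\bar Y_0$ are $1+O(\varepsilon)$. Hence the $\alpha_i$ and $\beta_j$ are the squared singular values of $X_0$ and $Y_0$, up to factors $1+O(\varepsilon)$. Since $\varepsilon/\delta$ is small, \eqref{eq:speeds} follows. \qed

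\subsection{Proof of Lemma~\ref{lem:lin}}

The set $\mathcal R$ is convex. On it, $\Hn{\bar X},\Hn{\bar Y}\le2$, while $\|\bar X-U\|$, $\|\bar Y-V\|$ and $\|R\|$ are $O(\rho)$.

(i) Differentiate in a direction $\dot Z=(\dot S,\dot T)$ with $\Fn{\dot Z}=1$. Then $\dot R=\dot S\bar Y^\top+\bar X\dot T^\top$, and
\[
\dot g_S=\dot R\bar Y+(N\circ\dot R)\bar Y+R\,\dot T\Sigma^{-\top}+(N\circ R)\dot T\Sigma^{-\top}.
\]
By \eqref{eq:R} and Lemma~\ref{lem:norm}(iv), with the Frobenius norm placed on $\dot S$ or $\dot T$, the last three terms are $O(\rho)$. So, with errors measured in the Frobenius norm,
\[
\dot g_S=\dot S+U\dot T^\top V+O(\rho),\qquad\dot g_T=\dot T+V\dot S^\top U+O(\rho).
\]
As $g(0)=0$, we get $\Fn{g(Z)}\le C\Fn Z=O(\rho)$. Differentiating $h^3=\bar X^\top g_S$ now gives $\dot h=J\dot Z+O(\rho)$. Integration along segments proves (i).

(ii) By \eqref{eq:R},
\[
\Pi_U^\perp(g_S-S)=\Pi_U^\perp S(\bar Y^\top\bar Y-I)+\Pi_U^\perp\big(N\circ(S\bar Y^\top+UT^\top)\big)\bar Y .
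\]
By \eqref{eq:proj}, each column of the first term has $\mathcal H$-norm $O(\rho^2)$. By Lemma~\ref{lem:norm}(iii), each column of the second has $\mathcal H$-norm $O(\theta\rho)$. The argument for $T$ is symmetric.

(iii) Let $K=U^\top S$, and define
\[
Z^\circ=\big(UK,\ -VK^\top(I+K\Sigma^{-1})^{-\top}\big).
\]
Then $R(Z^\circ)=0$ and $\HF{Z^\circ}\le3\Fn K\le\rho$. Since $U^\top(S-S^\circ)=0$, we have $\Fn{J(Z-Z^\circ)}=\Fn{Z-Z^\circ}$. Part (i) and $h(Z^\circ)=0$ give $\Fn{Z-Z^\circ}\le2\Fn{h(Z)}$. The claim follows because $R$ is $C$-Lipschitz on $\mathcal R$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the index $t$ and write $\Delta=(\Delta_S,\Delta_T)$. The identity behind the conservation law reads $\bar X^\top g_S=g_T^\top\bar Y=h^3$. With \eqref{eq:dyn}, it gives
\begin{align*}
\Pi_U^\perp\Delta_S&=-s\,h^1D_\beta, & U^\top\Delta_S&=-s\,h^3D_\beta+O(\rho\Fn\Delta),\\
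\Pi_V^\perp\Delta_T&=-s\,h^2D_\alpha, & \Delta_T^\top V&=-s\,D_\alpha h^3+O(\rho\Fn\Delta).
\end{align*}
This proves the bound on $J\Delta+s\Lambda h$. In $(J_0\Delta)_{ij}$ the main terms $\alpha_ih^3_{ij}\beta_j$ and $\beta_j\alpha_ih^3_{ij}$ cancel, and the error terms have coefficients of modulus at most one. This proves the bound on $J_0\Delta$.

Since $\alpha_i^2+\beta_j^2\le(\alpha_i+\beta_j)^2$, the same display gives $\Fn\Delta\le s\Fn{\Lambda h}+C\rho\Fn\Delta$. Therefore $\Fn\Delta\le2s\Fn{\Lambda h}\le4s\sum_b\ell_b\|h_b\|$. \qed

\end{document}
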